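# On decision trees, alternation, and learning with few negations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The alternation of a boolean function is the largest number of times its value changes along an increasing chain. We show that a function with alternation $a$ and a decision tree of size $s$ has average sensitivity at most $1.13\,a\sqrt{\log_2 s}$. Our main result is that for constant $a$, and hence for a constant number of NOT gates, such functions can be learned to constant accuracy from uniform random examples in time $n^{O(\log^{1/3}s)}\cdot\mathrm{poly}(s)$. For statistical query algorithms and $n\ge\log_2^3 s$, the exponent of $n$ is optimal up to a factor $O(\log\log s)$, already for one NOT gate.

## 1 Decision trees

O'Donnell and Servedio [OS04] bounded the average sensitivity of a monotone function with a size-$s$ decision tree by $\sqrt{\log_2 s}$, and learned such functions in time $s^{O(1/\epsilon^2)}\cdot\mathrm{poly}(n)$. Both results use the fact that the influences of a monotone function are Fourier coefficients. One negation destroys this, so we will instead study how the function responds to a small bias in its input.

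**Alternation:** For $f\colon\{-1,1\}^n\to\{-1,1\}$, let $\mathrm{alt}(f)$ be the maximum number of sign changes of $f$ along a chain $x^1\le x^2\le\cdots$. Any boolean combination of $a$ monotone functions has alternation at most $a$. By Markov's theorem [Mar58], a circuit with $\nu$ NOT gates has alternation less than $2^{\nu+1}$, whatever its size.

**Biased measures:** For $y\in[-1,1]^n$, let $\mu_y$ be the product distribution on $\{-1,1\}^n$ with mean $y$. Let $\mathrm{Inf}^y_i(f)$ be the $\mu_y$-probability that flipping $x_i$ changes $f(x)$, and let $\mathrm I^y(f)=\sum_i\mathrm{Inf}^y_i(f)$. We identify $f$ with its multilinear extension. When all $\sigma_i=\sqrt{1-y_i^2}$ are positive, $f$ has the orthonormal expansion

$$f(x)=\sum_{S\subseteq[n]}\hat f_y(S)\prod_{i\in S}\frac{x_i-y_i}{\sigma_i},\qquad\text{and}\qquad \sum_{S\ni i}\hat f_y(S)^2=\sigma_i^2\,\mathrm{Inf}^y_i(f)\le \mathrm{Inf}^y_i(f).$$

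We drop $y$ from the notation when $y=0$. We write $\chi_S(x)=\prod_{i\in S}x_i$, and $\mathbf 1_R$ for the indicator vector of $R\subseteq[n]$.

**Standing assumptions:** In Sections 1–3, $f$ has alternation at most $a$ and a decision tree with at most $s$ leaves, where $a\ge1$ and $s,n\ge2$. We put $L=\log_2 s$. No path of the tree queries a variable twice, and we identify each path with the subcube of inputs that follow it.

**Proposition 1** *Let $y(t)=y+t\mathbf 1_R$, with $t$ ranging over an interval on which $y(t)\in[-1,1]^n$. Then*

$$\int\sum_{i\in R}\mathrm{Inf}^{y(t)}_i(f)\,dt\le 2a.$$

**Proof:** We use the coupling behind the Margulis–Russo formula. Pick $u\in[-1,1]^n$ uniformly, and let $x_i(t)=1$ exactly when $u_i\le y_i(t)$. Then $x(t)$ has distribution $\mu_{y(t)}$, and it moves up a chain as $t$ grows. A coordinate $i\in R$ flips at time $t$ with density $1/2$, independently of the others, and this flip changes $f$ with probability $\mathrm{Inf}^{y(t)}_i(f)$. The integral is therefore twice the expected number of sign changes. □

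**Theorem 1** *Under the standing assumptions:*

1. $\mathrm I(f)\le\frac{2}{\sqrt\pi}\,a\sqrt{\log_2 s}$.
2. $\mathrm I^y(f)\le 2a\sqrt{\log_2 s}$ *for every* $y\in[-\frac18,\frac18]^n$.

**Proof:** Consider two oppositely labeled paths that conflict in exactly one variable $i$. Their other assignments define a subcube $C$, which consists of those $x$ whose edge in direction $i$ joins the two paths. There are at most $s^2/4$ such pairs, and summing over them gives $\mathrm I^y(f)=\sum_C\mu_y(C)$ for every $y$. Write $|C|$ for the number of variables that $C$ fixes.

Fix $y$, and let $\beta=\max_i|y_i|$ and $\kappa=\log_2\frac2{1+\beta}\le1$. We may assume $\mathrm I^y(f)\ge1$. The distribution $\pi(C)=\mu_y(C)/\mathrm I^y(f)$ then satisfies $\pi(C)\le2^{-\kappa|C|}$. Its entropy is at most $2L-2$, so

$$\mathbf E_\pi[|C|/2]\le (L-1)/\kappa\le L/\kappa-1.$$

Let $t=(1-\beta)u$ with $|u|\le1$. Comparing one coordinate at a time,

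$$\mu_{y+t\mathbf 1}(C)\,\mu_{y-t\mathbf 1}(C)\ge\mu_y(C)^2\,(1-u^2)^{|C|}.$$

The AM-GM inequality and then Jensen's inequality give

$$\tfrac12\big(\mathrm I^{y+t\mathbf 1}(f)+\mathrm I^{y-t\mathbf 1}(f)\big)\ge \mathrm I^y(f)\,\mathbf E_\pi\big[(1-u^2)^{|C|/2}\big]\ge \mathrm I^y(f)\,(1-u^2)^{L/\kappa-1}.$$

We integrate over $t$, using Proposition 1 and the bound $\int_{-1}^1(1-u^2)^{z-1}du=\sqrt\pi\,\Gamma(z)/\Gamma(z+\frac12)\ge\sqrt{\pi/z}$. The result is

$$2a\ge(1-\beta)\sqrt{\pi\kappa/L}\;\mathrm I^y(f).$$

Part 1 is the case $\beta=0$. For $\beta\le\frac18$ we have $(1-\beta)\sqrt{\pi\kappa}>1$, which gives part 2. □

**Remarks:**

1. Part 1 generalizes, up to a constant, both the inequality of [OS04] and the bound $\mathrm I(f)=O(a\sqrt n)$ of Blais et al. [BCO+15]. For $a\le\sqrt L$ it is tight up to a constant: take a symmetric function of $\lfloor L\rfloor$ bits that changes sign at $a$ consecutive middle levels.
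2. One can write $f$ as a parity of $a$ monotone functions [BCO+15]. This does not reduce Theorem 1 to [OS04], because the decomposition comes with no bound on the tree size of the pieces.

## 2 Finding influential variables

Theorem 1 shows that $f$ is close to a polynomial of degree $O(a\sqrt L)$. We now show that its important variables can be detected at a much smaller degree. We first need some estimates that hold for every tree of size $s$.

**Proposition 2**

1. *If $z\in\mathbb C^n$ has $|z_i|\le\frac12$ and $|\mathrm{Im}\,z_i|\le b$ for all $i$, then $|f(z)|\le s^{3b^2}$.*
2. *If $y\in[-b,b]^n$ and $b\le\frac18$, then $\mathrm{Inf}^y_i(f)\le s^{4b^2}\sqrt{\mathrm{Inf}_i(f)}$.*
3. *For every $r$ we have $\sum_{|A|\le r}|\hat f(A)|\le2(4L)^r$.*

**Proof:** Give the two values of each variable $i$ weights $w_i(\pm1)\in[0,\frac34]$ whose sum is at most $1+\eta$, where $\eta\ge0$. Let $w(P)$ be the product of the weights along a path $P$. We claim that

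$$\sum_P w(P)\le s^{4\eta}.\tag{1}$$

For $p=1+4\eta$ we have $w_i(1)^p+w_i(-1)^p\le(3/4)^{4\eta}(1+\eta)\le1$. The paths partition the cube, so $\sum_Pw(P)^p\le1$. Hölder's inequality gives $\sum_Pw(P)\le s^{1-1/p}$, which implies (1).

For part 1, take $w_i(\pm1)=|1\pm z_i|/2$, so that $|f(z)|\le\sum_Pw(P)$. If $z_i$ has real part $u$, then $|1\pm z_i|\le1\pm u+\frac{b^2}{2(1\pm u)}$. Hence we may take $\eta=\frac23b^2$.

For part 2, a tree with at most $s^2$ leaves decides whether flipping $x_i$ changes $f$. Cauchy–Schwarz over its paths gives

$$\mathrm{Inf}^y_i(f)^2\le\mathrm{Inf}_i(f)\sum_P\frac{\mu_y(P)^2}{\mu_0(P)}.$$

Now apply (1) to that tree, with $w_j(\pm1)=(1\pm y_j)^2/2$ and $\eta=b^2$.

For part 3, take $w_i(\pm1)=(1+\eta)/2$ with $\eta=1/(4L)$. Expanding the indicator of each path shows that $\sum_A\eta^{|A|}|\hat f(A)|\le\sum_Pw(P)\le2$. □

**Parameters:** Given $0<\epsilon\le1$, let

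$$k=\big\lceil16a\sqrt L/\epsilon\big\rceil,\qquad r=\big\lceil(100a\sqrt L/\epsilon)^{2/3}\big\rceil,\qquad J^*=\{i:\mathrm{Inf}_i(f)\ge2^{-16k}\}.$$

Then $21\epsilon^{-2/3}\le r\le2k$. Theorem 1 gives $\mathrm I^y(f)\le k\epsilon/8$ for $y\in[-\frac18,\frac18]^n$, and so $|J^*|\le2^{17k}$.

**Scores:** Let $J\subseteq[n]$; it will be the set of variables the learner has found so far. For $A\subseteq[n]\setminus J$ and $i\notin J$, define

$$g_A=\sum_{S\subseteq J,\ |S|\le k}\hat f(S\cup A)\,\chi_S,\qquad\quad \mathrm{sc}_J(i)=\max_{c_A\in[-1,1]}\ \Big\|\sum_{A\subseteq[n]\setminus J:\ i\in A,\ |A|\le r}c_A\,g_A\Big\|_2 .$$

The scores depend only on coefficients with at most $r$ variables outside $J$.

**Theorem 2** *Suppose that $r\le L$ and $\sum_{S\subseteq J}\hat f(S)^2\le1-\epsilon$. Then $\sum_{i\in J^*\setminus J}\mathrm{sc}_J(i)>2^{-r}$.*

**Proof:** Let $R=J^*\setminus J$ and $K=[n]\setminus(J\cup J^*)$, and suppose that $\sum_{i\in R}\mathrm{sc}_J(i)\le2^{-r}$. Put $T=\frac18\sqrt{r/L}$, so that $T\le\frac18$ and $s^{T^2}=2^{r/64}$. We will show that

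$$\sum_{i\in R}\mathrm{Inf}^y_i(f)\ge\frac{r\epsilon}{12}\qquad\text{whenever } y=t\mathbf 1_R\text{ and }|t|\le T.\tag{2}$$

The integral over $t$ is then at least $r^{3/2}\epsilon/(48\sqrt L)>2a$, contradicting Proposition 1.

Fix such a $t$, write $\|\cdot\|_y$ for the norm of $L^2(\mu_y)$, and let $g=\sum_{A\subseteq R}\chi_A\,g_A$. The coordinates outside $R$ are unbiased. Hence $g$ consists of exactly those terms in the $\mu_y$-expansion of $f$ that have $S\cap K=\emptyset$ and $|S\cap J|\le k$.

*Step 1: $g$ carries most of $f$.* We run Friedgut's argument [Fri98] under $\mu_y$. The sets with $|S|>k$ have total weight at most $\mathrm I^y(f)/k\le\epsilon/8$.

The hypercontractive inequality for product spaces [O'D14, Chapter 10] gives $\sum_S6^{-|S|}\hat h_y(S)^2\le\mathbf E_{\mu_y}[|h|^{4/3}]^{3/2}$ for every real $h$, provided all $|y_i|\le\frac12$. We apply it to the discrete derivatives of $f$, which take values in $\{0,\pm1\}$. For $i\in K$, Proposition 2(2) gives $\mathrm{Inf}^y_i(f)\le2^{r/16-8k}$. So the sets of size at most $k$ that meet $K$ have total weight at most

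$$6^k\sum_{i\in K}\mathrm{Inf}^y_i(f)^{3/2}\le6^k\,2^{r/32-4k}\cdot\frac{k\epsilon}8\le\frac\epsilon8 .$$

Therefore $\|g\|_y^2\ge1-\epsilon/4$.

*Step 2: passing from the uniform distribution to $\mu_y$.* Let $\sigma=\sqrt{1-t^2}$. For $\zeta\in\mathbb C$, define a function on the uniform cube by

$$G_\zeta(x)=\sum_{A\subseteq R}\zeta^{|A|}\,g_A(x)\prod_{i\in A}\Big(t+\frac{\sigma x_i}8\Big)=\sum_{B\subseteq R}\Big(\frac{\zeta\sigma}8\Big)^{|B|}\chi_B(x)\sum_{B\subseteq A\subseteq R}(\zeta t)^{|A\setminus B|}g_A(x).$$

Suppose $|\zeta|=2$. The terms for different $B$ are orthogonal, so replacing $\zeta\sigma/8$ by its modulus $\sigma/4$ leaves $\|G_\zeta\|_2$ unchanged. The function obtained in this way is the orthogonal projection of

$$x\mapsto f\big(x_{J\cup K},\ (\zeta t+\sigma x_i/4)_{i\in R}\big)$$

onto the characters with $S\cap K=\emptyset$ and $|S\cap J|\le k$. Each fixing of $x_{J\cup K}$ leaves a tree of size at most $s$, and we apply Proposition 2(1) to it with $b=2T$. This yields

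$$\|G_\zeta\|_2\le s^{12T^2}=2^{3r/16}\qquad(|\zeta|=2).$$

By Cauchy's estimate, the coefficient of $\zeta^j$ in $G_\zeta$ has norm at most $2^{3r/16-j}$. The terms of $G_1$ with $|A|>r$ therefore sum to a function of norm at most $2^{-13r/16}$.

To handle the terms with $1\le|A|\le r$, fix $x_R$ and group the sets $A$ by their least element $i$. As a function of $x_J$, the $i$th group has norm at most $\mathrm{sc}_J(i)$. By our assumption these terms contribute at most $2^{-r}$ in total. Hence

$$\|G_1-g_\emptyset\|_2\le2^{1-13r/16}.$$

*Step 3: the influence of $R$.* The Fourier coefficients of $G_1$ are $8^{-|S\cap R|}\hat g_y(S)$. Let $g^{\mathrm{low}}$ be the part of the $\mu_y$-expansion of $g$ with $|S\cap R|\le r/6$. Since $g_\emptyset$ depends only on $x_J$,

$$\|g^{\mathrm{low}}-g_\emptyset\|_y\le8^{r/6}\cdot2^{1-13r/16}=2^{1-5r/16}\le\epsilon/12,$$

where the last inequality uses $r\ge21\epsilon^{-2/3}$. By hypothesis $\|g_\emptyset\|_y^2\le1-\epsilon$, and so $\|g^{\mathrm{low}}\|_y^2\le1-3\epsilon/4$. Comparing with Step 1, the sets with $|S\cap R|>r/6$ carry weight at least $\epsilon/2$ in the $\mu_y$-expansion of $f$. This proves (2). □

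**Remarks:**

1. Taking $J=\emptyset$ shows that if $f$ has variance at least $\epsilon$, then it has a nonzero Fourier coefficient of degree between $1$ and $r$. (When $r>L$, this follows from the existence of a leaf at depth at most $L$.)
2. The closest earlier argument is due to Chen, Guo, Li, Lin and Sun [CGL+22]. They average influence over the slices near the middle of the cube, and so distinguish functions of alternation $a$ from random functions in time $\exp(\widetilde O(a^{2/3}n^{1/3}))$. The trade-off between window width and degree that yields a cube root already appears in their work. They reach the useful slice by sampling. Our bias acts on an unknown and possibly very large set of variables, so we reach it by analytic continuation.
3. Arpe and Mossel [AM10] used derivatives with respect to the bias to find relevant variables, given examples from several biases. Here the biased measures occur only in the analysis.

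## 3 Learning decision trees with few negations

We use two standard tools. The first is the low-degree algorithm [LMN93]: if a known family of $N$ sets carries Fourier weight at least $1-\gamma$, then $f$ can be learned to error $\gamma+\epsilon$ with confidence $1-\delta$ in time $\mathrm{poly}(N,n,1/\epsilon)\log(1/\delta)$. The second is Nesterov's theorem [Nes98]: for a positive semidefinite matrix $Q$, a semidefinite program approximates $\max_{c\in[-1,1]^N}c^{\mathsf T}Qc$ to within a factor $\pi/2$. Thus a score can be approximated to within a factor $2$ in time polynomial in the number of coefficients it involves.

**Theorem 3** *There is an algorithm with the following guarantee. It is given $a$, $s$ and $\epsilon,\delta\in(0,\frac12)$, together with uniform random examples of a function $f$ that has alternation at most $a$ and a decision tree of size at most $s$. With probability at least $1-\delta$ it outputs a hypothesis with error at most $\epsilon$. Its running time is*

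$$n^{O\left((a/\epsilon)^{2/3}(\log s)^{1/3}\right)}\cdot s^{O(a^2/\epsilon^2)}\cdot\log(1/\delta).$$

**Proof:** It suffices to achieve error $3\epsilon$. Cutting the tree off at depth $D$ shows that the Fourier weight above degree $D$ is at most $s2^{-D}$. If $r>L$, we may therefore run the low-degree algorithm with $D=\lceil\log_2(s/\epsilon)\rceil=O(r)$. Assume from now on that $r\le L$.

Let $M=2^{17k}$ and $\theta=2^{-r}/M$. Starting from $J=\emptyset$, the algorithm performs $M$ rounds of the following form.

1. Let $N=(n+1)^r(|J|+1)^k$. Using fresh examples, estimate to within $\theta/(16N)$ every $\hat f(S)$ with $|S\cap J|\le k$ and $|S\setminus J|\le r$.
2. For each $i\notin J$, approximate from below, to within a factor $2$, the score defined by these estimates. Add to $J$ all $i$ for which the result exceeds $3\theta/8$.

It then runs the low-degree algorithm on the family $\{S\subseteq J:|S|\le k\}$. We take enough examples that all estimates are accurate with probability at least $1-\delta$, and we assume that they are. The estimation errors move each score by at most $\theta/16$. Each round therefore adds every variable with score above $\theta$, and none with score below $\theta/4$.

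As long as $\sum_{S\subseteq J}\hat f(S)^2\le1-\epsilon$, Theorem 2 supplies a variable in $J^*\setminus J$ with score above $\theta$. Since $|J^*|\le M$, the final $J$ has $\sum_{S\subseteq J}\hat f(S)^2>1-\epsilon$. The sets of size greater than $k$ have weight at most $\epsilon/8$, so the hypothesis has error at most $3\epsilon$.

It remains to bound $|J|$, since variables outside $J^*$ may be added too. For $z\in\{-1,1\}^J$ let $f_z$ be the corresponding restriction, and put

$$u_i(z)=\sum_{A\ni i,\ |A|\le r}|\widehat{f_z}(A)|.$$

The function $g_A$ is the degree-$k$ truncation of $z\mapsto\widehat{f_z}(A)$, so $\mathrm{sc}_J(i)\le\|u_i\|_2$. Proposition 2(3), applied to each $f_z$, gives

$$\sum_{i\notin J}\mathrm{sc}_J(i)^2\le\mathbf E_z\Big[\Big(\sum_iu_i(z)\Big)^2\Big]\le\big(2r(4L)^r\big)^2.$$

Because $r\ge L^{1/3}$, we have $r\log(4L)=O(r^{3/2})=O(k)$. Each round thus adds $2^{O(k)}$ variables, and $|J|\le2^{O(k)}$ throughout. (The algorithm halts if this bound is ever exceeded.) Consequently $N\le n^{O(r)}2^{O(k^2)}$, and $2^{O(k^2)}=s^{O(a^2/\epsilon^2)}$. □

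**Remarks:**

1. Take $s=\mathrm{poly}(n)$, with $\epsilon$ and the number of NOT gates constant. The running time is then $n^{O(\log^{1/3}n)}$. The best earlier bound we know for this class is $n^{O(\log n)}$, which holds for all decision trees [EH89]. The algorithm of [BCO+15] takes time $n^{O(\sqrt n)}$.
2. Theorem 1 and the low-degree algorithm alone give the exponent $O(\sqrt{\log s})$. Polynomial approximation cannot do much better, since some monotone functions of $m$ variables need degree $\Omega(\sqrt m/\log m)$ even in $L^1$ [DFT+15].
3. If $f$ depends on only $m$ variables, then only those have positive score, and we may take $M=m$. The running time becomes $n^{O((a/\epsilon)^{2/3}m^{1/3})}\,2^{O(m)}\log(1/\delta)$ for every $a$.
4. The hypothesis is the sign of a polynomial, not a tree. The algorithm only estimates Fourier coefficients, so it is a statistical query algorithm.

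## 4 A lower bound for one negation

We now check that the cube root in Theorem 3 cannot be avoided by statistical query algorithms. It is convenient here to use $\{0,1\}$ for inputs and outputs. We write $x^V=\prod_{i\in V}x_i$, and $|x|$ for the Hamming weight.

**Proposition 3** *There is a constant $c>0$ such that the following holds for all large $m$. There are monotone functions $g_3\le g_2\le g_1$ from $\{0,1\}^m$ to $\{0,1\}$ such that $F=(g_1\wedge\neg g_2)\vee g_3$ is balanced and is uncorrelated with every function of $q=\lfloor cm^{1/3}/\ln m\rfloor$ variables.*

**Proof:** Note that $F=g_1-g_2+g_3$. We must make the integers

$$e_V=\sum_xF(x)\,x^V-2^{m-|V|-1}\qquad(|V|\le q)$$

all equal to zero. There are $D\le2m^q$ of them. Let $\lambda=q\ln m$ and $\Delta=2\sqrt{m\lambda}$, and let $W$ be the set of $x$ with $\big||x|-m/2\big|\le\Delta$. By Hoeffding's inequality, $\Pr[x\notin W]\le2m^{-8q}$. We will make the $e_V$ small by a random choice on $W$, and then cancel them exactly using points reserved just above $W$.

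*Step 1: the reserved points.* Let $h=\lfloor m/2+\Delta\rfloor+1$. Suppose that $|S|\le q$, and that $y$ has weight $h$ and vanishes on $S$. Choose $(q+1)^2$ disjoint pairs of coordinates outside $S$, each containing one $0$ and one $1$ of $y$. Divide them into groups $P_0,\dots,P_q$ of $q+1$ pairs each. For $B\subseteq S$ and $U\subseteq P_{|B|}$, obtain $y_{B,U}$ from $y$ by setting the bits in $B$ to $1$ and swapping the two bits of each pair in $U$. The *trade* for $(S,y)$ consists of the points $y_{B,U}$ with $U\ne\emptyset$, with signs $(-1)^{|S\setminus B|+|U|+1}$.

A monomial $x^V$ with $|V|\le q$ misses some pair in each group. Its signed sum over the trade therefore equals $\sum_{B\subseteq S}(-1)^{|S\setminus B|}(y_{B,\emptyset})^V$. This is $1$ if $V=S$, is $0$ or $1$ if $V\supsetneq S$, and is $0$ otherwise.

Each trade is an antichain. Indeed, points with equal $|B|$ have equal weight, and points with different $|B|$ are incomparable on a swapped pair. Moreover, if two trades contain comparable points, then their base points $y$ are within distance $11q$ of each other. Each $S$ admits at least $\binom{m-q}h\ge2^me^{-O(\lambda)}$ base points. So for an absolute constant $C$, we can greedily choose $2\lceil2^me^{-C\lambda}\rceil$ disjoint trades for every $S$, in such a way that the union $\mathcal A$ of all chosen trades is an antichain.

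Let $g_3$ be $1$ on all points strictly above a point of $\mathcal A$. For each $S$, also let $g_3$ be $1$ on the positive points of half of its trades, and on the negative points of the other half. Let $g_3$ be $0$ elsewhere; in particular it vanishes on and below $W$. To *switch* a trade is to complement $g_3$ on it. This keeps $g_3$ monotone, and it adds the signed trade to $g_3$ or subtracts it, depending on the half it belongs to.

*Step 2: the desired mean on $W$.* Let $\Pi$ be the orthogonal projection onto degree at most $q$. We want a polynomial $p$ of degree at most $q$ with $\Pi\big(1_W(\frac12+p)+g_3\big)=\frac12$. Equivalently,

$$p-\Pi(1_{W^c}\,p)=\Pi\big(\tfrac12\,1_{W^c}-g_3\big).$$

For such polynomials $\|p\|_\infty\le\sqrt D\,\|p\|_2$. Hence the map $p\mapsto\Pi(1_{W^c}p)$ has norm at most $\sqrt{D\Pr[W^c]}\le\frac12$. The right side has norm at most $\frac12\sqrt{\Pr[W^c]}$. So a solution exists, and it satisfies $\|p\|_\infty\le\sqrt{D\Pr[W^c]}\le m^{-2}$.

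*Step 3: random rounding.* Let $w=\lceil C'\lambda\rceil$, where $C'$ is a large constant. Give every $w$-subset of $[m]$ an independent exponential random variable of rate $1$. Let $Z(x)$ be the minimum of these variables over the $w$-subsets of the support of $x$. Then $Z$ is nonincreasing in $x$, and $Z(x)$ is exponential with rate $\binom{|x|}w$.

Choose $\theta_2$ so that $v(x)=\theta_2\binom{|x|}w$ has maximum $0.6$ on $W$. An upward step in $W$ multiplies $v$ by a factor between $1+w/m$ and $1+3w/m$. Since $w\Delta/m=O(C'c^{3/2})$, taking $c$ small ensures that $v\in[0.55,0.6]$ on $W$. Define

$$\theta_1(x)=\theta_2\cdot\frac{-\ln\big(e^{-v(x)}-\frac12-p(x)\big)}{v(x)}.$$

On $[0.55,0.6]$ the function $-\ln(e^{-v}-\frac12)/v$ lies between $4.6$ and $5.1$, and its derivative is at least $1$. An upward step increases $v$ by at least $1/(2m)$, whereas $p$ changes the ratio $\theta_1/\theta_2$ by only $O(m^{-2})$. Thus $\theta_1$ is increasing on $W$, and $\theta_2\le\theta_1\le6\theta_2$.

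For $j=1,2$, let $g_j$ be the indicator of $Z\le\theta_j$ on $W$, and let it be $0$ below $W$ and $1$ above $W$. These functions are monotone, and $b=g_1-g_2$ has expectation $1_W(\frac12+p)$. By Step 2, $\mathbf E[e_V]=0$.

Let $x,x'\in W$. If we compute $b(x)$ while ignoring the $w$-sets that $x$ shares with $x'$, the result is independent of $b(x')$. It differs from $b(x)$ with probability at most $6\theta_2\binom{|x\wedge x'|}w$, and this quantity therefore bounds $|\mathrm{Cov}(b(x),b(x'))|$. Averaging over $x$ and $x'$,

$$\mathbf E\big[(2^{-m}e_V)^2\big]\le6\theta_2\binom mw4^{-w}\le4\cdot(3/4)^w,$$

where we used $\binom{|x|}w\ge3^{-w}\binom mw$ on $W$. Fix an outcome in which all $|e_V|$ are at most $E=2^m\sqrt{4D(3/4)^w}$. For $C'$ large enough, $m^qE\le2^me^{-C\lambda}$.

*Step 4: exact cancellation.* Go through the sets $S$ in order of size, switching trades for $S$ until $e_S=0$. A switch for $S$ affects only those $e_V$ with $V\supseteq S$, each by at most $1$. By induction, a set of size $j$ needs at most $m^jE$ switches, because $1+\sum_{i<j}\binom jim^i\le m^j$. Step 1 reserved this many trades of each sign. □

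**Theorem 4** *Let $s=2^m$, let $3\le a\le m$, and let $n\ge m^3$. Suppose a statistical query algorithm learns all functions with alternation at most $a$ and decision tree size at most $s$, to error $1/4$ under the uniform distribution. Then it makes $n^{\Omega(Q)}$ queries or uses tolerance $n^{-\Omega(Q)}$, where $Q=a^{2/3}m^{1/3}/\log m$. For $a=3$ this holds even for functions computable with one NOT gate.*

**Proof:** Take $\lfloor a/3\rfloor$ disjoint blocks of $\lfloor m/\lfloor a/3\rfloor\rfloor$ variables each. On each block place the function of Proposition 3, or a single variable if the block is too small for that proposition. The parity of these functions has alternation at most $a$ and depends on at most $m$ variables. In $\pm1$ notation, all its nonzero coefficients have degree at least some $Q'=\Omega(Q)$.

Two copies of this function are orthogonal if they sit on $m$-subsets of $[n]$ that share fewer than $Q'$ elements. A random $m$-set meets a fixed one in $Q'$ or more elements with probability at most $(m^2/n)^{Q'}$. A greedy choice therefore gives $N\ge n^{Q'/3}$ pairwise orthogonal copies. By the theorem of Blum et al. [BFJ+94], learning a class with $N$ orthogonal members to error $1/4$ requires $\Omega(N^{1/3})$ queries or tolerance below $N^{-1/3}$. □

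**Remarks:**

1. Step 3 of Proposition 3 is a variant of Talagrand's random DNF [Tal96], and correcting moments by trades goes back to integral designs [GJ73]. Related constructions are the approximately resilient monotone functions of [DFT+15] and the monotone gates of [FG26], which match moments up to any fixed order.
2. For constant $\epsilon$ and $a\ge3$, the exponents of $n$ in Theorems 3 and 4 differ by a factor $O(\log\log s)$. We prove no lower bound for $a=2$, and none outside the statistical query model.
3. For monotone $f$ the algorithm of [OS04] remains faster than ours. We do not settle whether monotone decision trees can be learned from uniform random examples in time $\mathrm{poly}(n,s,1/\epsilon)$.
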